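# ON SINGULARITIES OF CONVEX SETS THAT SURVIVE EVERY LIFTING

Claude

*Autonomous unpublished manuscript*

We ask whether auxiliary variables can turn every convex semialgebraic problem into a convex problem with well-structured nonsmoothness, such as that of Shapiro's decomposable functions. The answer is negative in a universal sense. For every closed convex semialgebraic cone $C$ with nonempty interior there is a compact convex semialgebraic set such that every closed convex set projecting onto it has $C$ as a retract of an iterated tangent cone. Likewise, $C$ is a linear image of a face of every closed convex cone over which the nonnegative quartics in a suitable number of variables can be represented. We also exhibit a set of dimension 83 that has no second-order regular convex lift. Lifts are finite dimensional, but need not be semialgebraic or smooth.

*MSC 2020 subject classification.* Primary: 90C25. Secondary: 52A20, 49J52, 14P10.
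*Key words.* Decomposable functions, second-order regularity, lifts of convex sets, tangent cones, nonnegative polynomials.

**1. Introduction.** Auxiliary variables are the usual remedy for an awkward convex function or constraint. One hopes that the enlarged problem is still convex and that its nonsmoothness is of a familiar kind.

A broad notion of familiar nonsmoothness was proposed by Shapiro (2003). A real-valued function $f$ is *decomposable* at $\bar x$ if, near $\bar x$,

$$f(x)=f(\bar x)+g(F(x)),\qquad F(\bar x)=0, \tag{1.1}$$

where $g$ is real valued and sublinear and $F$ is smooth (of class $C^2$, unless we say otherwise). Finite maxima of smooth functions and the largest eigenvalue are examples. The corresponding classes of sets are the $C^2$-cone reducible sets and the more general second-order regular sets (Bonnans and Shapiro 2000, §3.4.4 and Definition 3.85). If a closed convex set $K$ belongs to one of these classes, or is the epigraph of an everywhere decomposable function, then

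$$\operatorname{dist}(z+th,K)=O(t^2)\quad\text{as }t\downarrow0,\qquad \forall\,z\in K,\ h\in T_K(z). \tag{1.2}$$

In this paper we study whether such classes exhaust convex semialgebraic optimization once auxiliary variables are allowed.

DEFINITION 1.1. A closed convex set $K\subset\mathbb R^p$ is a *lift* of a set $X$ if $X=\pi(K)$ for an affine mapping $\pi$. A cone $X$ is *representable over* a closed convex cone $K\subset\mathbb R^p$ if $X=\pi(K\cap L)$ for a linear subspace $L$ and a linear mapping $\pi$.

The question has been studied mainly for particular cones; see Gouveia et al. (2013) and the survey of Fawzi et al. (2022). Scheiderer (2018) disproved the conjecture of Helton and Nie (2009) that semidefinite lifts always exist. Further counterexamples are due to Fawzi (2021) and Bodirsky et al. (2022), and a recent preprint gives one among hyperbolicity cones (OpenAI 2026). By a combinatorial method, Saunderson (2020) excluded representations over products of cones without long chains of faces. That method does not allow semidefinite factors of unbounded size.

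We prove three theorems in which the lift is arbitrary.

* Every lift of the moment body of degree $2m+2$ in three variables has a point $z$ and a tangent direction $h$ with $\operatorname{dist}(z+th,K)\ge ct^{1+1/m}$ for small $t>0$ (Theorem 4.1). For $m\ge2$ this contradicts (1.2).
* Let $C$ be any closed convex semialgebraic cone with nonempty interior. Then $C$ is a retract of an iterated tangent cone of every lift of a suitable quartic moment body (Theorem 5.1).
* Every closed convex semialgebraic cone is a linear image of a face of each cone over which the nonnegative quartics, in a suitable number of variables, are representable (Theorem 5.2).

Thus there is no resolution of singularities by convex lifts. A class of cones that is closed under faces, tangent cones and retracts can represent all closed convex semialgebraic cones only if it already contains all those with nonempty interior (Corollary 5.1). Also, semidefinite, exponential, power and $l_p$ cones together do not suffice (Corollary 5.2).

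REMARK 1.1. Scheiderer (2018) and Fawzi (2021) use the semialgebraic nature of a semidefinite lift to pass to leading Taylor terms at a generic point. We borrow the idea of passing to leading terms. For an arbitrary lift, however, the functions involved need not be differentiable anywhere. Our main tool, Theorem 3.1, says that leading terms nevertheless exist transversally to a suitably chosen line.

We use the following notation. The tangent cone to a convex set $K$ at $z$ is $T_K(z)$, and $\operatorname{ri}K$ is the relative interior of $K$. An *iterated tangent cone* of $K$ is a member of a sequence $T_1=T_K(z)$, $T_{j+1}=T_{T_j}(h_j)$, with $z\in K$ and $h_j\in T_j$ (cf. Roshchina and Tunçel 2019). A cone $C\subset\mathbb R^k$ is a *retract* of a cone $T\subset\mathbb R^p$ if there are linear mappings $\iota:\mathbb R^k\to\mathbb R^p$ and $\rho:\mathbb R^p\to\mathbb R^k$ with $\iota(C)\subset T$, $\rho(T)\subset C$ and $\rho\iota=\mathrm{id}$. Then $C$ is both a linear section and a linear image of $T$. By $\kappa$ we denote positive constants that may change from line to line.

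For a convex cone $K$ we put $K^*:=\{v:\langle v,z\rangle\ge0,\ z\in K\}$. A *face* of $K$ is a nonempty convex subcone $F$ such that $a,b\in K$ and $a+b\in F$ imply $a,b\in F$. A face satisfies $F=K\cap\operatorname{span}F$, and a face of a face is a face. If a linear mapping $A$ sends $K$ into a cone with face $G$, then $K\cap A^{-1}(G)$ is a face of $K$. The smallest face containing a given nonempty convex subset of $K$ has a relative interior point in that subset. Finally, if a subspace $L$ meets $\operatorname{ri}K$, then (Rockafellar 1970, Corollary 16.4.2)

$$(K\cap L)^*=K^*+L^\perp. \tag{1.3}$$

**2. Examples.** We first recall that lifting can remove singularities. We then introduce the sets for which it cannot.

EXAMPLE 2.1. The epigraph of $|x|^{3/2}$ violates (1.2) at the origin. It is the projection on the $(x,t)$ plane of the set

$$|x|\le a,\qquad b^2\le a,\qquad a^2\le tb,\qquad t\ge0,\quad b\ge0.$$

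This set is described by a strictly feasible linear matrix inequality, and it satisfies (1.2).

EXAMPLE 2.2. In the space of real polynomials of degree at most $d$ in $n$ variables, let $\mathcal P_{n,d}$ be the cone of those that are nonnegative on $\mathbb R^n$. Let $\delta_u$ be the functional of evaluation at $u\in\mathbb R^n$. We call $X$ a *moment set of type* $(n,d)$ if $X\subset\mathcal P_{n,d}^*$ and $\delta_u\in X$ for all $u$ in some nonempty open set. Instances are $\mathcal P^*_{n,d}$, the compact semialgebraic *moment body*

$$M_{n,d}:=\operatorname{conv}\{\delta_u:u\in[-1,1]^n\},$$

and the cone $\mathbb R_+M_{n,d}$. The dimension of $M_{n,d}$ is $\binom{n+d}{d}-1$, which equals 83 for $(n,d)=(3,6)$.

Translate a relative interior point of $M_{n,d}$ to the origin, and let $\mu_{n,d}$ be the gauge of the resulting set on its linear span. This function is real valued, sublinear and semialgebraic. Its epigraph is linearly isomorphic to $\mathbb R_+M_{n,d}$.

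EXAMPLE 2.3. Let $C\subset\mathbb R^k$ be a pointed closed convex semialgebraic cone. We construct nonnegative quartics that encode $C$.

The first step realizes $C^*$ by tangent directions of an algebraic set (cf. Ferrarotti et al. 2000). By the finiteness theorem (Bochnak et al. 1998, Theorem 2.7.2), the closed semialgebraic set $C^*$ is a finite union of sets $\{x:g_{i1}(x)\ge0,\dots,g_{ir}(x)\ge0\}$ with polynomials $g_{ij}$. Multiplication by $\|x\|^4$ does not change this union, so we may assume that $g_{ij}(x)=O(\|x\|^4)$ near $0$. Define

$$q(x,y):=\prod_i\sum_{j=1}^r\big(y_j^2-g_{ij}(x)\big)^2,\qquad Z:=q^{-1}(0)\subset\mathbb R^k\times\mathbb R^r.$$

Then $0\in Z$, and $Z$ projects onto $C^*$. For $x\in C^*$ and $t\downarrow0$ there are points $(tx,y(t))\in Z$ with $y(t)=O(t^2)$.

The function $\operatorname{dist}(x,C^*)$ vanishes on $Z$. The Łojasiewicz inequality (Bochnak et al. 1998, Corollary 2.6.7) therefore gives an integer $m\ge1$ such that $\operatorname{dist}(x,C^*)^m\le\kappa q(x,y)^2$ on the ball of radius 2. Add a scalar variable $z$ and put $w:=(x,y,z)$. By comparing $z^2$ with $\operatorname{dist}(x,C^*)$ we obtain, for $\|w\|\le2$,

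$$\operatorname{dist}(x,C^*)\,z^{2m}\le z^{2m+2}+\operatorname{dist}(x,C^*)^{m+1}\le\kappa\,(z^{2m+2}+q^2). \tag{2.1}$$

Next we lower the degree. Introduce a variable $\xi_\alpha$ for each monomial $w^\alpha$ with $1\le|\alpha|\le\max\{\deg q,m+1\}$, and identify the variables of degree one with $w$. Put $\nu(w):=(w^\alpha)_\alpha$. Let $R(\xi)$ be the sum of the squares of all quadratics $\xi_{\alpha+e_i}-w_i\xi_\alpha$. Induction on $|\alpha|$ shows that $\|\xi-\nu(w)\|^2\le\kappa R(\xi)$ for $\|\xi\|\le2$.

Let $a(\xi)$, $b(\xi)$ and $\tilde q(\xi)$ be the linear forms that become $z^m$, $z^{m+1}$ and $q$ at $\xi=\nu(w)$. With one more variable $\eta$, consider the quartic

$$W(\xi,\eta):=b^2+\tilde q^{\,2}+R+(\|\xi\|^2+\eta^2-1)^2.$$

There is a constant $\kappa_0$ such that

$$\operatorname{dist}(x,C^*)\,a(\xi)^2\le\kappa_0W(\xi,\eta),\qquad\forall\,(\xi,\eta). \tag{2.2}$$

On the ball of radius 2 this follows from (2.1), because there $a^2\le2z^{2m}+\kappa R$ and $z^{2m+2}+q^2\le\kappa W$. Outside that ball the left-hand side is at most $\|(\xi,\eta)\|^3$, while $W\ge\frac9{16}\|(\xi,\eta)\|^4$.

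Since $C$ is pointed, there is a linear form $e$ with $e(c)\ge\|c\|$ on $C$. Define the linear mapping

$$\iota(c):=\langle c,x\rangle\,a^2+\kappa_0\,e(c)\,W.$$

For $c\in C$ we have $\langle c,x\rangle\ge-\|c\|\operatorname{dist}(x,C^*)$. Hence $\iota(c)$ is nonnegative by (2.2).

For a polynomial $P(\xi,\eta)$ of degree at most four, the function

$$P^\circ(w):=P\big(\nu(w),(1-\|\nu(w)\|^2)^{1/2}\big)$$

is analytic near $0$. Let $\psi_P(x,y)$ be the coefficient of $z^{2m}$ in its expansion in powers of $z$, and set $\rho(P):=\nabla_x\psi_P(0,0)$. We have

$$\iota(c)^\circ=\langle c,x\rangle z^{2m}+\kappa_0e(c)(z^{2m+2}+q^2), \tag{2.3}$$

and therefore $\rho\iota=\mathrm{id}$.

Let $G$ consist of the nonnegative $P$ such that $P^\circ(w)=O(\|w\|z^{2m})$ as $w\to0$ with $(x,y)\in Z$. This is a face of the cone of nonnegative polynomials of degree at most four, and $\iota(C)\subset G$ by (2.3). If $P\in G$, then $\psi_P(x,y)=\lim_{z\to0}P^\circ(x,y,z)/z^{2m}$ for $(x,y)\in Z$ near $0$. Thus $\psi_P\ge0$ at these points, and $\psi_P(0,0)=0$. Evaluation at $(tx,y(t))$ gives $\langle\rho(P),x\rangle\ge0$ for all $x\in C^*$. Hence $\rho(G)\subset C$.

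Denote by $\mathcal H_n$ the cone of nonnegative quartic forms in $n$ variables. Homogenization identifies it with $\mathcal P_{n-1,4}$. We have proved the following.

PROPOSITION 2.1. *Every pointed closed convex semialgebraic cone is a retract of a face of $\mathcal H_n$ for some $n$.*

**3. Expansions along a line.** This section provides a substitute for Taylor's formula. No such result can hold at a point: if $\phi$ is continuous and nowhere differentiable, then $\phi-\phi(u)$ has no leading form at $u$, whatever $u$ is. We therefore expand around a line, and we restrict the transversal variable to rational values.

THEOREM 3.1. *Let $\Omega\subset\mathbb R^{1+n}$ be open and nonempty, $n\ge1$. Let $\Gamma:\Omega\rightrightarrows\mathbb R^p$ have nonempty convex values and a graph that is closed in $\Omega\times\mathbb R^p$. Then there exist a selection $\Phi$ of $\Gamma$, affine coordinates $(s,y)\in\mathbb R\times\mathbb R^n$, and a nonempty finite set $S$ with $S\times\{0\}\subset\Omega$, for which the following holds.*

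*Put $f_v:=\langle v,\Phi\rangle$. For an integer $d\ge0$, let $V_d$ be the space of all $v\in\mathbb R^p$ such that $f_v(s,y)=O(\|y\|^d)$ as $y\to0$ in $\mathbb Q^n$, for every $s\in S$. Then $V_0=\mathbb R^p$, and:*

(i) *For $v\in V_d$ and $s\in S$ there is a form $J_d^sv$ of degree $d$, possibly zero, such that*

$$f_v(s,y)=(J^s_dv)(y)+o(\|y\|^d)\quad\text{as }y\to0\text{ in }\mathbb Q^n.$$

(ii) *If $v\in V_d$ and $J_d^sv=0$ for all $s\in S$, then $v\in V_{d+1}$.*

Note that

$$(J_d^sv)(y)=\lim_{k\to\infty}k^df_v(s,y/k),\qquad y\in\mathbb Q^n. \tag{3.1}$$

Hence $J_d^s$ is linear on $V_d$, and $J_d^sv\ge0$ whenever $f_v\ge0$.

We begin with a version of the classical dyadic argument that converts bounds on differences into expansions. Fix an integer $D\ge1$. For a real function $g$ defined near $0$ in $\mathbb Q^n$, put $\Delta_hg(y):=g(y+h)-g(y)$ and

$$\omega_g(\varepsilon):=\sup\big\{|\Delta_{h_1}\cdots\Delta_{h_D}g(y)|:\ y,h_i\in\mathbb Q^n,\ \|y\|,\|h_i\|\le\varepsilon\big\}.$$

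A function on $\mathbb Q^n$ whose differences of order $D$ all vanish is a polynomial (cf. Fréchet 1909). Indeed, Newton's formula represents it by a polynomial on each lattice $k^{-1}\mathbb Z^n$, and these polynomials agree on $\mathbb Z^n$.

LEMMA 3.1. *Suppose that $g$ is bounded near $0$ and $\omega_g(\varepsilon)=O(\varepsilon^\theta)$, where $\theta>0$ is not an integer. Then $g(y)=P(y)+O(\|y\|^\theta)$ for a polynomial $P$ of degree less than $\theta$.*

PROOF. Put $(\tau g)(y):=g(2y)$ and $\chi(t):=\prod_{j=0}^{D-1}(t-2^j)$. On functions $G$ defined on $\{0,1,\dots,2^D\}$, the functional $G\mapsto(\chi(\tau)G)(1)$ annihilates all polynomials of degree less than $D$. It is therefore a linear combination of differences of order $D$ with step one. Taking $G(i):=g(iy)$ we obtain $(\chi(\tau)g)(y)=O(\|y\|^\theta)$.

Let $\chi_0,\dots,\chi_{D-1}$ be the Lagrange basis polynomials for the nodes $2^0,\dots,2^{D-1}$, and put $g_j:=\chi_j(\tau)g$. Then $g=\sum_jg_j$ near $0$, and

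$$g_j(2y)-2^jg_j(y)=O(\|y\|^\theta). \tag{3.2}$$

Let $j>\theta$. Then $g_j(0)=0$. For $y\ne0$, iterate (3.2) until $\|2^ky\|$ reaches a fixed small size. This gives $g_j(y)=2^{-jk}g_j(2^ky)+O(\|y\|^\theta)=O(\|y\|^\theta)$.

Let $j<\theta$. By (3.2), consecutive terms of the sequence $2^{jk}g_j(2^{-k}y)$ differ by $O(2^{(j-\theta)k}\|y\|^\theta)$. The sequence thus has a limit $P_j(y)$ for every $y\in\mathbb Q^n$, and $g_j(y)=P_j(y)+O(\|y\|^\theta)$ near $0$. Since $\omega_{g_j}(\varepsilon)=O(\varepsilon^\theta)$, the differences of order $D$ of $P_j$ vanish. So $P_j$ is a polynomial. It is a form of degree $j$ because $P_j(2y)=2^jP_j(y)$. □

We now choose the selection. Replacing $\Gamma$ by $\{1\}\times\Gamma$, we may assume that no value contains $0$. Let $\Phi(u)$ be the element of least norm in $\Gamma(u)$. The function $\|\Phi\|$ is finite and lower semicontinuous, and hence is continuous outside a meager set. At its points of continuity $\Phi$ is continuous as well, because the graph is closed and the element of least norm is unique.

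The rational translates of a meager set do not cover $\mathbb R^{1+n}$. After moving the origin, we may therefore assume that $\Phi$ is continuous at every rational point of $\Omega$. *For the rest of this section all points are rational, and open sets are relatively open sets of rational points.*

A *line* is a pair $\ell=(a,b)\in\mathbb Q^n\times\mathbb Q^n$, with points $\ell(s):=(s,sa+b)$. A *window* is a pair $(I,U)$, where $I$ is a nonempty open interval and $U$ is a nonempty open set of lines, such that $\ell(I)\subset\Omega$ for $\ell\in U$. Its *rank* is the maximum over $\ell\in U$ of $\dim\operatorname{span}\Phi(\ell(I))$.

Choose a window of least possible rank $D\ge1$. The lines attaining the maximum form an open set, and we replace $U$ by this set. Then

$$\mathcal W(\ell):=\operatorname{span}\Phi(\ell(I))$$

has dimension $D$ for every $\ell\in U$, and depends continuously on $\ell$.

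Call $S\subset I$ a *double basis* for $\ell\in U$ if it is a disjoint union of two sets of $D$ elements, over each of which the vectors $\Phi(\ell(s))$ form a basis of $\mathcal W(\ell)$. A double basis is obtained by taking one basis and perturbing its nodes. To *center* at $\ell=(a,b)$ means to replace $y$ by $y-sa-b$. This preserves rational points and lines, and turns $\ell$ into the line $y=0$.

The next lemma uses an elimination by differences that is standard for linear functional equations (Wilson 1918). Gaining regularity from such equations is the theme of Járai (2005).

LEMMA 3.2. *Center at a line of $U$ with double basis $S$. For $s\in S$ and $y$ near $0$, let $\Psi(s,y)$ be a vector that belongs to $\mathcal W(\ell)$ for every $\ell\in U$ passing through $(s,y)$. Suppose that*

$$\sigma(\varepsilon):=\sup_{s\in S,\ \|y\|\le\varepsilon}\|\Psi(s,y)-\Phi(s,0)\|\to0\quad\text{as }\varepsilon\downarrow0.$$

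*For $v\in\mathbb R^p$ put $g_s(y):=\langle v,\Psi(s,y)\rangle$ and $N(\varepsilon):=\sup_{s\in S,\,\|y\|\le\varepsilon}|g_s(y)|$. Then, for small $\varepsilon$,*

$$\omega_{g_s}(\varepsilon)\le\kappa\,\sigma(\kappa\varepsilon)\,N(\kappa\varepsilon),\qquad s\in S. \tag{3.3}$$

PROOF. Let $\{s_1,\dots,s_D\}$ be the half of $S$ that does not contain $s$, and write $\Phi(s,0)=\sum_ic_i\Phi(s_i,0)$. For small $(a,b)$ the vectors $\Psi(s_i,s_ia+b)$ form a basis of $\mathcal W(a,b)$. This space contains $\Psi(s,sa+b)$. The coordinates of that vector solve a nonsingular Gram system, so they differ from the $c_i$ by at most $\kappa\sigma(\kappa\|(a,b)\|)$. Consequently,

$$r(a,b):=g_s(sa+b)-\sum_{i=1}^Dc_i\,g_{s_i}(s_ia+b)$$

satisfies $|r(a,b)|\le\kappa\sigma(\kappa\|(a,b)\|)N(\kappa\|(a,b)\|)$.

The increment $k_i:=(h_i,-s_ih_i)/(s-s_i)$ of $(a,b)$ changes $sa+b$ by $h_i$ and leaves $s_ia+b$ unchanged. Hence $\Delta_{k_i}$ annihilates the $i$th term of the sum, and

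$$\Delta_{h_1}\cdots\Delta_{h_D}g_s(y)=\Delta_{k_1}\cdots\Delta_{k_D}r(0,y).$$

This gives (3.3). □

Denote by $\Pi_E$ the orthogonal projector onto a subspace $E$. We say that a mapping $A$ is *Hölder at* $x_0$ if $\|A(x)-A(x_0)\|=O(\|x-x_0\|^\gamma)$ for some $\gamma>0$, which may depend on $x_0$.

LEMMA 3.3. *The mapping $\ell\mapsto\Pi_{\mathcal W(\ell)}$ is Hölder at every $\ell_0\in U$.*

PROOF. Center at $\ell_0$ and apply Lemma 3.2 with $\Psi=\Phi$ and $v\perp\mathcal W(\ell_0)$. Then $g_s(0)=0$. We claim that there is $\Lambda>1$ such that $N(\varepsilon)\le\frac12N(\Lambda\varepsilon)$ for all small $\varepsilon$.

Otherwise there are $\varepsilon_k\le k^{-2}$ with $N(k\varepsilon_k)<2N(\varepsilon_k)$. Along a subsequence we find a fixed $s\in S$ and points $y_k$ with $\|y_k\|\le\varepsilon_k$ and $|g_s(y_k)|\ge N(\varepsilon_k)/2$. Along a further subsequence the limits

$$G(j):=\lim_kg_s(jy_k)/N(\varepsilon_k),\qquad j\in\mathbb Z,$$

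exist and satisfy $|G(j)|\le2$. By (3.3), the differences of order $D$ of $G$ vanish. Thus $G$ is a bounded polynomial, and so is constant. This contradicts $G(0)=0$ and $|G(1)|\ge1/2$.

The claim gives $N(\varepsilon)=O(\varepsilon^\gamma)$ for some $\gamma>0$. Let $v$ run through a basis of $\mathcal W(\ell_0)^\perp$, and take the least of the exponents. For $s$ in one half of $S$, the vectors $\Phi(\ell(s))$ then differ from their projections onto $\mathcal W(\ell_0)$ by $O(\|\ell-\ell_0\|^\gamma)$. The vectors form a basis of $\mathcal W(\ell)$, their projections form a basis of $\mathcal W(\ell_0)$, and both converge to the same basis as $\ell\to\ell_0$. The projector is a smooth function of a basis, so the assertion follows. □

PROOF OF THEOREM 3.1. The selection $\Phi$ need not be Hölder. We replace it by a Hölder mapping with the same leading terms.

For $u$ in the open set $\{\ell(s):\ell\in U,\ s\in I\}$ define

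$$E(u):=\bigcap\{\mathcal W(\ell):\ \ell\in U\text{ passes through }u\}.$$

Then $\Phi(u)\in E(u)$. Choose $u_0$ for which $\dim E(u_0)$ is least. Finitely many lines suffice in the intersection that defines $E(u_0)$. Let $\ell_1(u),\dots,\ell_r(u)$ be their parallels through $u$, which belong to $U$ for $u$ near $u_0$. Put

$$A(u):=\sum_j\big(\mathrm{id}-\Pi_{\mathcal W(\ell_j(u))}\big).$$

We have $E(u)\subset\ker A(u)$, with equality at $u_0$. By continuity of $A$ and the choice of $u_0$,

$$\dim\ker A(u)\le\dim E(u_0)\le\dim E(u)$$

on an open neighborhood $\mathcal O$ of $u_0$. Thus $E(u)=\ker A(u)$ has constant dimension on $\mathcal O$. On symmetric matrices of constant rank, the projector onto the kernel is locally Lipschitz. By Lemma 3.3, $u\mapsto\Pi_{E(u)}$ is therefore Hölder at every point of $\mathcal O$.

Take a window $(I_1,U_1)$ with $I_1\subset I$ and $U_1\subset U$, all of whose points lie in $\mathcal O$. By the minimality of $D$, its rank is $D$. Hence some line of $U_1$ has a double basis $S\subset I_1$. Center at this line and set

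$$\Psi(s,y):=\Pi_{E(s,y)}\Phi(s,0),\qquad s\in S.$$

Lemma 3.2 applies, now with $\sigma(\varepsilon)=O(\varepsilon^\gamma)$ for some $\gamma>0$.

Fix $v\in\mathbb R^p$, and let $g_s$ and $N$ be as in that lemma. The vector $\Phi(s,y)-\Psi(s,y)$ tends to zero as $y\to0$, and it lies in $\mathcal W(\ell)$ for the line $\ell=(0,y)$. Expanding it in the basis formed by the vectors $\Psi(s',y)$, with $s'$ in one half of $S$, we obtain

$$f_v(s,y)=g_s(y)+o\Big(\max_{s'\in S}|g_{s'}(y)|\Big). \tag{3.4}$$

Let $\beta$ be the supremum of the numbers $b\ge0$ with $N(\varepsilon)=O(\varepsilon^b)$. If $\beta=+\infty$, then (3.4) shows that $v\in V_d$ for all $d$, with zero forms in (i).

Suppose that $\beta$ is finite. Choose such a number $b$ and a noninteger $\theta$ with $\beta<\theta<b+\gamma$. By (3.3) we have $\omega_{g_s}(\varepsilon)=O(\varepsilon^\theta)$. By Lemma 3.1, each $g_s$ equals a polynomial of degree less than $\theta$, up to $O(\|y\|^\theta)$. These polynomials are not all zero, because $\theta>\beta$. Let $d_0$ be the lowest degree occurring in them. By (3.4),

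$$f_v(s,y)=P_s(y)+o(\|y\|^{d_0}),\qquad s\in S,$$

where the $P_s$ are forms of degree $d_0$, not all zero. Hence $v\in V_d$ exactly when $d\le d_0$, and the forms in (i) all vanish exactly when $d<d_0$. This proves the theorem. □

**4. Second-order analysis of lifts.** Let $K\subset\mathbb R^p$ be a lift of a moment set of type $(1+n,d)$. Apply Theorem 3.1 to $u\mapsto\{1\}\times(K\cap\pi^{-1}(\delta_u))$. We obtain points $\Phi(u)\in K$ with $\pi(\Phi(u))=\delta_u$. The conclusions of that theorem hold for $f_v:=v\circ\Phi$, where $v$ now ranges over the *affine* functions on $\mathbb R^p$.

A polynomial $P$ of degree at most $d$ defines the affine function $\widehat P(z):=\langle\pi(z),P\rangle$. It depends linearly on $P$, and

$$f_{\widehat P}=P,\qquad\text{while}\quad\widehat P\ge0\text{ on }K\ \text{ if }\ P\in\mathcal P_{1+n,d}. \tag{4.1}$$

Affine changes of coordinates preserve degree and nonnegativity. We may therefore write polynomials in the coordinates $(s,y)$.

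THEOREM 4.1. *Let $m\ge2$ and let $K$ be any lift of a moment set of type $(3,2m+2)$. Then there exist $z\in K$, $h\in T_K(z)$ and $c>0$ such that*

$$\operatorname{dist}(z+th,K)\ge c\,t^{1+1/m} \tag{4.2}$$

*for all small $t>0$. In particular, the second-order tangent set to $K$ at $z$ in the direction $h$ is empty, and $K$ is neither second-order regular nor $C^2$-cone reducible at $z$.*

PROOF. Here $y\in\mathbb R^2$. Let $q(y)$ be a nonzero multiple of $\prod_{j=1}^m(y_2-jy_1)$ such that $q(y)^2\le\|y\|^{2m}$. For a small $\varepsilon_0>0$ put

$$Z:=\{(s,y):\ s\in S,\ y\in\mathbb Q^2,\ \|y\|\le\varepsilon_0,\ q(y)=0\}.$$

Choose finitely many points of $\Phi(Z)$ that span its affine hull, and let $z\in K$ be their barycenter. Let $F$ be the cone of affine functions that are nonnegative on $K$ and vanish at $z$. Taking gradients identifies $F$ with $T_K(z)^*$. Every $v\in F$ vanishes at the chosen points, and hence $f_v=0$ on $Z$.

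Suppose that $v\in F\cap V_d$ and $d<2m$. By (3.1), each $J_d^sv$ is a nonnegative binary form that vanishes on the $m$ lines $\{q=0\}$. Such a form is divisible by $q^2$, so it is zero. Theorem 3.1(ii) and induction on $d$ give $F\subset V_{2m}$.

Fix $s_0\in S$ and $y_0$ with $q(y_0)\ne0$. The functional

$$v\mapsto(J_{2m}^{s_0}v)(y_0)/q(y_0)^2$$

is linear on $\operatorname{span}F$ and nonnegative on $F$. It can therefore be written as $\langle\nabla v,h\rangle$ with $h\in T_K(z)^{**}=T_K(z)$.

Let $v_0$, $v_1$ and $v_2$ be the affine functions associated with the polynomials $q^2\|y\|^2$, $q^2$ and $1$. By (4.1) we have $v_0,v_1\in F$, and

$$\langle\nabla v_0,h\rangle=0,\qquad\langle\nabla v_1,h\rangle=1,\qquad v_2(z)=1.$$

For $\tau>0$ consider the polynomial

$$q(y)^2(\|y\|^2-\tau)+\tau^{m+1},$$

which is modeled on that of Motzkin (1967). It is nonnegative, because $q(y)^2\le\tau^m$ when $\|y\|^2\le\tau$. Hence the affine function $v^\tau:=v_0-\tau v_1+\tau^{m+1}v_2$ is nonnegative on $K$. On the other hand, for small $t$ and $\tau:=(t/4)^{1/m}$,

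$$v^\tau(z+th)\le-\tau t+2\tau^{m+1}=-\tfrac12\tau t.$$

The gradients of $v^\tau$ are bounded for $\tau\le1$, and (4.2) follows. □

We obtain the following consequence for functions.

COROLLARY 4.1. *Let $m\ge2$, and let $\varphi$ be a real-valued convex function on a finite dimensional space such that*

$$\mu_{3,2m+2}(x)=\min_w\varphi(x,w),$$

*with the minimum attained for every $x$. Then there is a point at which $\varphi$ has no decomposition (1.1) with $DF$ Hölder continuous of an exponent greater than $1/m$. In particular, the sublinear function $\mu_{3,6}$ on $\mathbb R^{83}$ has no such representation with $\varphi$ everywhere decomposable.*

PROOF. The epigraph of $\varphi$ is a lift of $\mathbb R_+M_{3,2m+2}$. The point given by Theorem 4.1 lies on its boundary. Thus $z=(\xi,\varphi(\xi))$ and $h=(\eta,r)$, with $r\ge\varphi'(\xi,\eta)$. By (4.2),

$$\varphi(\xi+t\eta)-\varphi(\xi)-t\varphi'(\xi,\eta)\ge ct^{1+1/m}.$$

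Suppose that (1.1) holds at $\xi$ with $DF$ Hölder continuous of exponent $\gamma$. Since $g$ is Lipschitz and positively homogeneous, the left-hand side is then $O(t^{1+\gamma})$. Hence $\gamma\le1/m$. □

REMARK 4.1. Suppose that a cone which is a moment set of type $(3,2m+2)$ equals $\pi(K\cap L)$, where $L$ meets the interior of the cone $K$. Adding a multiple of an interior point shows that $\operatorname{dist}(x,K\cap L)\le\kappa\operatorname{dist}(x,K)$ for $x\in L$. So (4.2) passes from $K\cap L$ to $K$ itself.

REMARK 4.2. Convexity of the lift is essential. By Carathéodory's theorem, $M_{n,d}$ is a polynomial image of a polytope, and hence a projection of the graph of a smooth mapping over that polytope.

The same method applies to the cones used in facial reduction. A closed convex cone $K$ is *nice* if every linear functional that is nonnegative on a face agrees, on that face, with an element of $K^*$ (Pataki 2013).

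PROPOSITION 4.1. *The cone $\mathbb R_+M_{3,6}$ is not representable over any nice cone.*

PROOF. Suppose that it equals $\pi(K\cap L)$ with $K$ nice, and construct $\Phi$ for the lift $K\cap L$. Let $Z$ consist of the points $(s,t^2,t^3)$ with $s\in S$ and $t$ a small rational number. Let $F$ be the smallest face of $K$ containing $\Phi(Z)$, and take $z\in\operatorname{conv}\Phi(Z)\cap\operatorname{ri}F$.

For $R:=(y_2^2-y_1^3)^2$ we have $\widehat R\ge0$ on $K\cap L$ and $\widehat R(z)=0$. If $x\in F\cap L$, then $z-\varepsilon x\in K\cap L$ for small $\varepsilon>0$, and so $\widehat R(x)=0$. Thus $\pi(x)$ is a nonnegative combination of evaluations at zeros of $R$, where $y_1\ge0$. It follows that $\widehat{y_1}\ge0$ on $F\cap L$.

By (1.3), applied to $F$, and by niceness, some $v\in K^*$ agrees with $\widehat{y_1}$ on $F\cap L$. Then $f_v\ge0$ and $f_v(s,t^2,t^3)=t^2$. In particular $f_v(s,0)=0$, so $v\in V_1$. A nonnegative linear form is zero, so $v\in V_2$. This gives $t^2=O(t^4)$, a contradiction. □

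**5. Universality.** The previous section exhibited particular singularities that no lift removes. We now combine Theorem 3.1 with Proposition 2.1 to prescribe the singularity.

THEOREM 5.1. *Let $C$ be a closed convex semialgebraic cone with nonempty interior. There exists $N$ such that every lift of a moment set of type $(N,4)$, and in particular every lift of $M_{N,4}$, has an iterated tangent cone of which $C$ is a retract.*

PROOF. The cone $C^*$ is pointed. By Proposition 2.1 it is a retract of a face $G$ of some $\mathcal H_n$, with mappings $\iota$ and $\rho$. Take $N:=n+1$, let $K\subset\mathbb R^p$ be a lift, and use the notation of §4.

Let $z$ be the barycenter of the points $\Phi(s,0)$, $s\in S$. Identify the affine functions that vanish at $z$ with their gradients. Those that are nonnegative on $K$ form the cone $T_K(z)^*$. The set

$$F:=T_K(z)^*\cap V_4$$

is a face of this cone, because a sum of nonnegative functions is $O(\|y\|^4)$ only if each summand is. Fix $s_0\in S$ and put $J:=J_4^{s_0}$, extended linearly to $\mathbb R^p$. Then $J(F)\subset\mathcal H_n$.

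For every quartic form $P(y)$ we have $\widehat P(z)=0$, $\widehat P\in V_4$ and $J\widehat P=P$. If $P\in\mathcal H_n$, then $\widehat P\in F$ by (4.1). Hence $C^*$ is a retract of the face $F':=F\cap J^{-1}(G)$ of $T_K(z)^*$, by the mappings $c\mapsto\widehat{\iota(c)}$ and $\rho J$. Their adjoints show that $C$ is a retract of $(F')^*$.

It remains to see that $(F')^*$ is an iterated tangent cone. Put $F_1:=T_K(z)^*$. If $F'$ is a proper face of $F_j$, then some $h_j\in F_j^*$ vanishes on $F'$ but not on $F_j$. The face $F_{j+1}:=F_j\cap h_j^\perp$ contains $F'$, has smaller dimension than $F_j$, and satisfies

$$F_{j+1}^*=\operatorname{cl}(F_j^*+\mathbb Rh_j)=T_{F_j^*}(h_j).$$

After finitely many steps we reach $F'$. □

A conic representation uses a linear section as well as a projection. The next result says that a representation of the nonnegative quartics allows the section to be replaced by a face.

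THEOREM 5.2. *Let $C$ be a closed convex semialgebraic cone. There exists $N$ such that, whenever $\mathcal P_{N,4}$ is representable over a closed convex cone $K$, the cone $C$ is a linear image of a face of $K$.*

PROOF. The cone $C$ is the direct sum of a subspace and a pointed closed semialgebraic cone, and a subspace is a linear image of an orthant. We may therefore assume that $C$ is pointed. By Proposition 2.1, $C=\rho(G)$ for a face $G$ of some $\mathcal H_n$. Take $N:=n+1$.

Suppose that $\mathcal P_{N,4}=\pi(K\cap L)$. Replace $K$ by its smallest face containing $K\cap L$, so that $L$ meets $\operatorname{ri}K$. As in the factorization theorem of Gouveia et al. (2013), consider the sets of multipliers

$$\Gamma(u):=\{\lambda\in K^*:\ \langle v,\lambda\rangle=(\pi v)(u)\ \text{ for all }v\in L\},\qquad u\in\mathbb R^N.$$

They are convex, they are nonempty by (1.3), and the graph of $\Gamma$ is closed. Apply Theorem 3.1. We have $f_v\ge0$ for $v\in K$, and $f_v=\pi v$ for $v\in L$.

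As before, $F:=K\cap V_4$ is a face of $K$, and $J:=J_4^{s_0}$ maps it into $\mathcal H_n$. Every $P(y)\in\mathcal H_n$, regarded as a polynomial in $(s,y)$, equals $\pi v$ for some $v\in K\cap L$. Then $v\in F$ and $Jv=P$. Thus $J(F)=\mathcal H_n$, and $\rho J$ maps the face $F\cap J^{-1}(G)$ onto $C$. □

COROLLARY 5.1. *For a family $\mathcal K$ of finite dimensional closed convex cones, the following are equivalent:*

(i) *Every closed convex semialgebraic cone is representable over a member of $\mathcal K$.*

(ii) *Every cone $\mathcal P_{N,4}$ is representable over a member of $\mathcal K$.*

(iii) *Every closed convex semialgebraic cone is a linear image of a face of a member of $\mathcal K$.*

*If these conditions hold and $\mathcal K$ is closed under taking faces, tangent cones and retracts, then $\mathcal K$ contains every closed convex semialgebraic cone with nonempty interior.*

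PROOF. Clearly (i) implies (ii), and (ii) implies (iii) by Theorem 5.2. A face is a linear section, so (iii) implies (i). For the last assertion, take $C$ and the number $N$ of Theorem 5.1. By (iii), a face of some member of $\mathcal K$ is a lift of $\mathcal P_{N,4}^*$. Then $C$ is a retract of an iterated tangent cone of this face. □

Condition (iii) is easy to refute for concrete families. We illustrate this with the family that joins the cones considered by Scheiderer (2018) to those considered by Saunderson (2020). Let $\mathcal S^r_+$ be the cone of positive semidefinite $r\times r$ matrices.

COROLLARY 5.2. *For every $k$ there exists $N$ such that $\mathcal P_{N,4}$ is not representable over any product $\mathcal S_+^r\times K_1\times\cdots\times K_l$, where $r$ and $l$ are arbitrary and each $K_i$ is a closed convex cone having no chain of more than $k$ distinct faces.*

PROOF. We may assume that $k\ge2$. Let $C:=\mathcal P_{1,2k}^*$ and take $N$ from Theorem 5.2. The cone $C$ is generated by the evaluations $\delta_u$, $u\in\mathbb R$, together with the coefficient of $t^{2k}$. The polynomial $(t-u)^2(1+t^2)^{k-1}$ shows that each $\delta_u$ spans an extreme ray.

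Suppose that a representation exists. Faces of a product are products of faces. Hence $C=C_0+C_1+\cdots+C_l$, where $C_0$ is a linear image of a positive semidefinite cone and, for $i\ge1$, $C_i=A_i(F_i)$ is a linear image of a face $F_i$ of $K_i$. Each $\delta_u$ belongs to one of the summands.

Assume that some $C_i$, $i\ge1$, contains $k$ distinct evaluations $\delta_{u_1},\dots,\delta_{u_k}$. Put $P_j(t):=\prod_{\alpha\le j}(t-u_\alpha)^2$. The faces

$$\{v\in F_i:\ \langle A_iv,P_j\rangle=\dots=\langle A_iv,P_k\rangle=0\},\qquad j=0,\dots,k,$$

increase strictly, because a preimage of $\delta_{u_j}$ lies in the $j$th one and not in the preceding one. This is a chain of $k+1$ faces of $K_i$, which is excluded.

Thus $C_0$ contains all but finitely many $\delta_u$, and so $C_0^*=\mathcal P_{1,2k}$. The cone $C_0^*$ is defined by a linear matrix inequality, and hence all its faces are exposed (Ramana and Goldman 1995). However, the face of $\mathcal P_{1,2k}$ formed by the multiples of $t^4$ is not exposed. Indeed, an element of $C$ that vanishes on $t^4(1+t^2)^{k-2}$ is a multiple of $\delta_0$, and therefore vanishes on $t^2$ as well. □

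The choice $k=4$ covers all three-dimensional cones, among them the exponential and power cones. It also covers the $l_p$ cones, $1<p<\infty$, of every dimension. So a single cone of nonnegative quartics escapes all finite models built from these cones and semidefinite constraints.

We have made no attempt to minimize the dimensions in the above results. Our method also leaves open whether every compact convex semialgebraic set has a lift all of whose faces are exposed, since that property does not pass to tangent cones.

**References**

Bochnak, J., M. Coste, M.-F. Roy. 1998. *Real Algebraic Geometry*. Springer, Berlin.

Bodirsky, M., M. Kummer, A. Thom. 2022. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312.

Bonnans, J. F., A. Shapiro. 2000. *Perturbation Analysis of Optimization Problems*. Springer, New York.

Fawzi, H. 2021. The set of separable states has no finite semidefinite representation except in dimension $3\times2$. *Comm. Math. Phys.* **386** 1319–1335.

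Fawzi, H., J. Gouveia, P. A. Parrilo, J. Saunderson, R. R. Thomas. 2022. Lifting for simplicity: Concise descriptions of convex sets. *SIAM Rev.* **64** 866–918.

Ferrarotti, M., E. Fortuna, L. Wilson. 2000. Real algebraic varieties with prescribed tangent cones. *Pacific J. Math.* **194** 315–323.

Fréchet, M. 1909. Une définition fonctionnelle des polynômes. *Nouv. Ann. Math.* (4) **9** 145–162.

Gouveia, J., P. A. Parrilo, R. R. Thomas. 2013. Lifts of convex sets and cone factorizations. *Math. Oper. Res.* **38** 248–264.

Helton, J. W., J. Nie. 2009. Sufficient and necessary conditions for semidefinite representability of convex hulls and sets. *SIAM J. Optim.* **20** 759–791.

Járai, A. 2005. *Regularity Properties of Functional Equations in Several Variables*. Springer, New York.

Motzkin, T. S. 1967. The arithmetic-geometric inequality. O. Shisha, ed. *Inequalities*. Academic Press, New York, 205–224.

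OpenAI. 2026. Hyperbolicity cones without semidefinite lifts. Preprint, github.com/openai/math.

Pataki, G. 2013. On the connection of facially exposed and nice cones. *J. Math. Anal. Appl.* **400** 211–221.

Ramana, M., A. J. Goldman. 1995. Some geometric results in semidefinite programming. *J. Global Optim.* **7** 33–50.

Rockafellar, R. T. 1970. *Convex Analysis*. Princeton University Press, Princeton, NJ.

Roshchina, V., L. Tunçel. 2019. Facially dual complete (nice) cones and lexicographic tangents. *SIAM J. Optim.* **29** 2363–2387.

Saunderson, J. 2020. Limitations on the expressive power of convex cones without long chains of faces. *SIAM J. Optim.* **30** 1033–1047.

Scheiderer, C. 2018. Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.* **2** 26–44.

Shapiro, A. 2003. On a class of nonsmooth composite functions. *Math. Oper. Res.* **28** 677–692.

Wilson, W. H. 1918. On a certain general class of functional equations. *Amer. J. Math.* **40** 263–282.
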